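# A Sharp Redundancy Condition for Repeated Missions in Adaptive Inverse Kinematics of Flexible Robot Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the adaptive-integral controller of de Cos and Acosta can repeat its mission indefinitely. We study its motion phases in their pseudo-static model, assuming that the flexible joints span the $S$-dimensional task space and that the load Jacobian has constant rank $R$. The answer depends on whether every task velocity can be produced without changing the spring loads. This requires $S+R$ actuators rather than $S$. If the condition holds uniformly, the mean integrated squared error per successful move is quadratic in the step. If it fails, fast adaptation stalls the arm on an open set of initial conditions that contains the exact estimate. Moreover, for any gains and frozen Jacobians, only finitely many consecutive moves of a generic back-and-forth mission succeed. Without integral action, we prove that fast adaptation turns the controller into an inverse kinematics that keeps the spring loads constant. For frozen Jacobians, no integral action and a normalised adaptation gain, we also find the sharp weight that a prediction-error term needs to prevent the estimate from collapsing. Mounted in a vertical plane, the benchmark arm would need six actuators instead of four to meet the condition.

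## 1. Introduction

Lightweight arms with elastic joints are attractive for contact inspection, a job that is rarely done only once. The controller of de Cos and Acosta [1], which extends [2], is designed for such tasks. It combines a transpose-based Inverse Kinematics (IK) for the pseudo-static model of [3] with an integral action and with update laws for the unknown stiffnesses. Its analysis concerns one set-point. In service, however, each move inherits the estimates left by the previous one. It is therefore natural to ask what the adaptation does to the arm when the mission is repeated, and which arms can sustain it.

Three lines of earlier work are relevant: i) adaptive Jacobian control [4, 5], where convergence is proved provided that the estimated Jacobian keeps full rank; ii) parameter drift and bursting under perturbations [6, 7]; and iii) composite adaptation [8], which adds a prediction error to the update law.

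The closest result is due to Henshaw [9, Remark 1]. For a Jacobian estimated entry by entry, and with the posture and the error held fixed, he shows that the tracking-error law makes the joint command decay exponentially. The idea that such a law can extinguish its own command comes from that work. He proposes composite adaptation as the remedy, although the resulting convergence statement still assumes full rank.

In a flexible arm the rigid part of the Jacobian is known and is never adapted. Which commands can be extinguished is thus a question about the mechanism. Furthermore, the effect turns out to accumulate over moves that are individually small and successful. Under the rank assumption of Section 2, we obtain the following.

- **C1.** A condition on the mechanism that separates two behaviours of the full motion controller, for all gains. When it holds uniformly, the estimated Jacobian needs no rank hypothesis. When it fails, generic repeated moves eventually fail for frozen Jacobians. In the nonlinear model they must become slow, if the posture stays confined and the estimate bounded (Theorem 1 and Corollary 1).
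- **C2.** A proof that fast adaptation stalls the nonlinear closed loop, even from the exact estimate, near postures where the condition fails with constant rank (Theorem 2). The asymptotic stability claim of [1] therefore needs an additional hypothesis.
- **C3.** Without integral action, the limit of the controller under fast adaptation and, for frozen Jacobians, its exact long-run cost (Theorem 3).
- **C4.** A sharp threshold for composite adaptation with a constant weight, for frozen Jacobians, no integral action and a normalised gain (Theorem 4).

Section 2 sets up the model and Section 3 contains the main results. Section 4 applies them to the benchmark of [1], and Section 5 concludes. All results are analytical.

**Notation:** $|\cdot|$ is the Euclidean norm. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius product and norm, and $A^+$ is the pseudoinverse. The positive constants $c,C$ may change from line to line. Integrals are taken with respect to time. Acronym: EE, End-Effector.

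## 2. Background and framework

The posture is $\theta=\mathrm{col}(\gamma,\delta)$, with actuated angles $\gamma\in\mathbb R^N$ and deflections $\delta\in\mathbb R^M$. The EE pose is $q(\theta)\in\mathbb R^S$. The model of [1] is

$$
\dot q=J_\gamma\dot\gamma+J_\delta\dot\delta,\qquad \dot\delta=-\Theta^\top J_{fg}\dot\gamma. \tag{1}
$$

Here $\Theta$ is constant and unknown. The known matrix $J_{fg}(\theta)$, which we call the *load Jacobian*, describes how the actuators change the contact and gravity loads on the springs. Put $J_T:=J_\gamma-J_\delta\Theta^\top J_{fg}$, and define $\hat J_T$ likewise from the estimate $\hat\Theta$.

In the motion phases the force error is zero. With $\tilde q:=q_r-q$, the controller of [1] is then

$$
\begin{aligned}
\dot\gamma&=K_\gamma\hat J_T^\top(K_P\tilde q+K_I\xi),\\
\dot\xi&=-K_\xi\xi+K_I\hat J_TK_\gamma\hat J_T^\top K_P\tilde q,\\
\dot{\hat\Theta}&=\mu\Gamma J_{fg}\dot\gamma\,\tilde q^\top K_PJ_\delta .
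\end{aligned} \tag{2}
$$

The gains are symmetric and positive definite, except that we also allow $K_I=0$. The scalar $\mu>0$ sets the speed of adaptation.

To absorb the gains, define

$$
x:=K_P^{1/2}q,\quad e:=K_P^{1/2}\tilde q,\quad u:=K_\gamma^{-1/2}\dot\gamma,\quad X:=(\Theta-\hat\Theta)^\top\Gamma^{-1/2},
$$

$$
J:=K_P^{1/2}J_TK_\gamma^{1/2},\quad D:=K_P^{1/2}J_\delta,\quad G:=\Gamma^{1/2}J_{fg}K_\gamma^{1/2},\quad L:=K_P^{-1/2}K_I .
$$

With $\hat J:=J+DXG$, the closed loop becomes

$$
\begin{aligned}
\dot x&=Ju, & u&=\hat J^\top(e+L\xi),\\
\dot\xi&=-K_\xi\xi+L^\top\hat J\hat J^\top e, & \dot X&=-\mu D^\top e\,(Gu)^\top .
\end{aligned} \tag{3}
$$

By (1), $\dot\theta=\mathcal T(\theta)u$ for a matrix $\mathcal T$ that does not depend on $\mu$ or on the estimate.

**Assumption 1.** On an open set $\mathcal O$ of postures the Jacobians are smooth, $\operatorname{rank}J_\delta=S$, and $\operatorname{rank}J_{fg}=R$ is constant.

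This assumption is in force throughout Sections 2 and 3, and is checked for the benchmark in Section 4. For local statements we fix a closed ball in $\mathcal O$ with centre $\theta_0$ and radius $\rho_0$, and take $\rho\le\rho_0$.

The *frozen model* is (3) with $J,D,G$ held at their values at $\theta_0$. The error, the integral state and the estimate all keep evolving. Inequalities (8), (12) and (13) below hold in this model with $\rho=0$, by the same proofs.

### 2.1. Load and mission modelling

Let $\Pi:=I-G^+G$ be the orthogonal projector onto the joint motions that preserve the loads. Define

$$
v:=(I-\Pi)u,\qquad H:=J\Pi J^\top,\qquad B:=\hat J(I-\Pi),\qquad X^\circ:=-D^+JG^+ .
$$

Thus $v$ is the load-changing part of the command. Since $DD^+=I$ and $G\Pi=0$,

$$
\hat J=J\Pi+B,\qquad \hat J\hat J^\top=H+BB^\top,\qquad B=D(X-X^\circ)G. \tag{4}
$$

The matrix $H$ is positive definite exactly when

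$$
J_\gamma\,(\ker J_{fg})=\mathbb R^S . \tag{5}
$$

We call (5) the *redundancy condition*. It involves neither the gains nor the stiffnesses, and it implies $N\ge S+R$. A unit vector $w\in\ker H$ is called a *blocked direction*. It satisfies $w^\top J\Pi=0$.

A *mission* is a reference that is constant on intervals $[t_{k-1},t_k)$, called *moves*, with $t_0=0$ and $t_k\to\infty$. Its progress is measured by

$$
\Sigma(t):=\int_0^t(e\dot x^\top+\dot xe^\top),\qquad E:=\tfrac12\operatorname{Tr}\Sigma,\qquad E_w:=\tfrac12w^\top\Sigma w .
$$

Within a move $\dot e=-\dot x$, so

$$
\Sigma(t_n)=\sum_{k=1}^n\big[e(t_{k-1})e(t_{k-1})^\top-e(t_k^-)e(t_k^-)^\top\big]. \tag{6}
$$

Hence $2E$ is the squared error removed so far, and $2E_w$ is the part removed along $w$.

## 3. Long-term behaviour of the control strategy

We first restate the Lyapunov identity of [1] so that it holds across changes of reference. Let $V:=\frac12|\xi|^2+\frac1{2\mu}\|X\|^2$. From (3),

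$$
\dot V=-\xi^\top K_\xi\xi+(L\xi)^\top\hat J\hat J^\top e-e^\top(\hat J-J)u .
$$

Substituting $u$ in $e^\top\hat Ju$ and integrating gives

$$
V(t)+\int_0^t\big(|\hat J^\top e|^2+\xi^\top K_\xi\xi\big)=V(0)+E(t). \tag{7}
$$

### 3.1. Main redundancy result

By (7), the estimate grows at most like the square root of the progress made. The next theorem shows that progress in a blocked direction displaces the estimate linearly, up to a term due to the variation of the Jacobians.

**Theorem 1 (Redundancy condition).** *Consider (3) with any gains, initial conditions and mission.*

*(i) If $H\ge hI$, $h>0$, along the solution, then $\hat J\hat J^\top\ge hI$ whatever the estimate, and*

$$
h\int_0^t|e|^2\le V(0)+E(t).
$$

*If also the reference is constant and $\theta$ stays in a compact subset of $\mathcal O$, then $e,\xi\to0$.*

*(ii) Let $w$ be blocked at $\theta_0$. For every $\varepsilon$ there is a constant reference for which (3) has an equilibrium with $e=\varepsilon w$. Moreover, let $Z:=D^+ww^\top JG^+$, evaluated at $\theta_0$. As long as $|\theta-\theta_0|\le\rho$,*

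$$
E_w(t)\le\|Z\|\sqrt{2/\mu}\,\Big(\sqrt{V(0)}+\sqrt{V(0)+E(t)}\Big)+C\rho\int_0^t|e||u|, \tag{8}
$$

*where $C$ depends only on $J,D,G$ on the ball of radius $\rho_0$.*

*Proof.* (i) The bounds follow from (4) and (7). For a constant reference, $E(t)=\frac12|e(0)|^2-\frac12|e(t)|^2$. Thus $e,\xi,X$ are bounded and $e,\xi$ are square integrable. Their derivatives are bounded by (3), and Barbalat's lemma applies.

(ii) At $\theta=\theta_0$ and $X=X^\circ(\theta_0)$, equation (4) gives $\hat J=J\Pi$, so $\hat J^\top w=0$. With $\xi=0$ and $e=\varepsilon w$, all derivatives in (3) vanish.

At $\theta_0$ we also have $DZG=ww^\top J(I-\Pi)=ww^\top J$. Hence $\|ww^\top J-DZG\|\le C\rho$ along the solution. By (3),

$$
\frac{d}{dt}\Big(E_w+\frac1\mu\langle Z,X\rangle\Big)=e^\top(ww^\top J-DZG)u\le C\rho|e||u| .
$$

Integrate, and use $\|X\|\le\sqrt{2\mu V}$ and $V(t)\le V(0)+E(t)$. ∎

A *shuttle* with step $d$ is a mission that alternates between the points $x(0)+d$ and $x(0)$. Suppose that $d_w:=|w^\top d|>0$ for some direction $w$ blocked at $\theta_0$. When (5) fails, this covers every step outside a proper subspace. We say that a move *succeeds* if it ends with $|e|\le d_w/4$. There is no limit on its duration.

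**Corollary 1 (Repeated moves).** *Consider such a shuttle, with any gains.*

*(i) In the frozen model, some move fails. If $\hat\Theta(0)=\Theta$, $\xi(0)=0$ and the first $n$ moves succeed, then*

$$
n\le\frac{32\|Z\|^2|d|^2}{\mu\,d_w^4}.
$$

*(ii) In the nonlinear model, suppose that all moves succeed and that $|\theta-\theta_0|\le\rho$ for all time. Suppose also that $K_I=0$ or that $\hat\Theta$ is bounded, and put $\lambda:=1+\sup_t\|\hat J^\top LK_\xi^{-1/2}\|^2$. Then*

$$
\liminf_{n\to\infty}\frac1n\int_0^{t_n}|e|^2\ge\frac{c\,d_w^4}{\lambda|d|^2\rho^2},\qquad
\liminf_{n\to\infty}\frac{t_n}{n}\ge\frac{c\,d_w^4}{\lambda|d|^2\rho^4},
$$

*with $c$ independent of $\mu$, $d$, $\rho$ and the initial conditions.*

*Proof.* Suppose that the first $n$ moves succeed. Each of them starts with an error within $d_w/4$ of $\pm d$. By (6),

$$
E_w(t_n)\ge\tfrac n2\big(\tfrac9{16}-\tfrac1{16}\big)d_w^2=\tfrac n4d_w^2,\qquad E(t_n)\le n|d|^2 .
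$$

For $\rho=0$, the left side of (8) grows linearly in $n$ and the right side is $O(\sqrt n)$. This proves (i), and $V(0)=0$ gives the explicit bound.

For (ii), inequality (8) gives $\liminf n^{-1}\int_0^{t_n}|e||u|\ge d_w^2/(4C\rho)$. Also $|u|^2\le\lambda(|\hat J^\top e|^2+\xi^\top K_\xi\xi)$, so (7) gives $\int_0^{t_n}|u|^2\le\lambda(V(0)+n|d|^2)$. The first bound follows by Cauchy–Schwarz.

Finally, $|x(t)-x(0)|\le C\rho$, and success of the first move forces $|d|\le C\rho$. Hence $|e|\le C\rho$, which gives the second bound. ∎

**Remark 1.** Take $K_I=0$ and steps in a fixed direction, and ask the posture to stay within $O(|d|)$ of $\theta_0$. The mean duration of a move is then at least of order $|d|^{-2}$. If adaptation is switched off at the exact estimate and $J$ has rank $S$, the same moves take a bounded time. Part (ii) does not decide whether a given run slows down, stops, or drifts away from $\theta_0$.

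The next result gives an exact stall in the nonlinear model, with no hypothesis on the trajectory.

**Theorem 2 (Stall).** *Let $H$ have constant rank less than $S$ near $\theta_0$, and let $w$ be blocked at $\theta_0$. Fix $b_0>0$ and all gains except $\mu$. There exist $\varepsilon_0,\nu_0,C>0$ with the following property. Let the reference be constant, $0<\varepsilon\le\varepsilon_0$, $\nu:=\mu\varepsilon^2\ge\nu_0$, and*

$$
|\theta(0)-\theta_0|+|e(0)-\varepsilon w|+|\xi(0)|<\varepsilon/\nu,\qquad\|X(0)\|<b_0 .
$$

*Then the solution of (3) exists for all time, $\int_0^\infty|u|\le C\varepsilon/\nu$, and $|e(t)|\ge\varepsilon/2$ for all $t$.*

*Proof.* Let $Q(\theta)$ be the orthogonal projector onto the range of $H$, which is smooth near $\theta_0$. Put $y:=Qe$ and $z:=\mathrm{col}(y,\xi)$. Consider the maximal interval on which

$$
|\theta-\theta_0|,\ |e-\varepsilon w|,\ |\xi|<c_1\varepsilon,\qquad\|X\|<b . \tag{9}
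$$

The number $b>b_0$ is chosen later, and $\nu_0>1/c_1$. Since $D$ has rank $S$, we can fix $c_1\le1/2$ so that (9) implies

$$
a:=e^\top DD^\top(e+L\xi)\ge c\varepsilon^2 .
$$

Below, $c$ and $C$ are independent of $b,\varepsilon,\mu$, whereas $C_b$ may depend on $b$.

[Slow variables]. Since $\ker H=\ker\Pi J^\top$, we have $\Pi u=\Pi J^\top(y+L\xi)$. Thus $|u|\le|v|+C|z|$. Using $v=B^\top(e+L\xi)$ and (4),

$$
\begin{aligned}
\dot y&=-Hy-HL\xi-QJv+\dot Qe,\\
\dot\xi&=-(K_\xi+L^\top BB^\top L)\xi+L^\top Hy+L^\top Bv .
\end{aligned}
$$

The terms $-HL\xi$ and $L^\top Hy$ cancel in $z^\top\dot z$. Furthermore, $y^\top Hy\ge c|y|^2$ and $|\dot Qe|\le C\varepsilon|u|$. For small $\varepsilon_0$ we obtain, almost everywhere,

$$
\tfrac{d}{dt}|z|\le-c|z|+C_b|v| . \tag{10}
$$

[Fast variable]. By (3) and (4), $\dot B$ equals $-\mu DD^\top e\,v^\top G^\top G$ up to a term of norm at most $C_b|u|$. Also $|\dot e|+|\dot\xi|\le C_b(|v|+|z|)$. Differentiating $v=B^\top(e+L\xi)$ therefore gives

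$$
|\dot v+\mu a\,G^\top Gv|\le C_b(|v|+|z|).
$$

As $v\perp\ker G$, we have $|Gv|\ge c|v|$. Hence, almost everywhere,

$$
\tfrac{d}{dt}|v|\le-c\nu|v|+C_b(|v|+|z|). \tag{11}
$$

[Closing the estimates]. Initially $|z|\le C\varepsilon/\nu$, because $Q(\theta_0)w=0$, and $|v|\le C\varepsilon$. Integrating (10), and then (11), yields

$$
|z(t)|+c\int_0^t|z|\le\frac{C\varepsilon}\nu+C_b\int_0^t|v|,\qquad
c\nu\int_0^t|v|\le C\varepsilon+\frac{C_b\varepsilon}{\nu}+C_b\int_0^t|v| .
$$

For $\nu$ large in terms of $b$, it follows that $\int_0^t|v|\le C\varepsilon/\nu$, with $C$ independent of $b$. Consequently

$$
\|X(t)\|\le b_0+C\mu\varepsilon\int_0^t|v|\le b_0+C_*,
$$

with $C_*$ independent of $b$. Choose $b:=b_0+C_*+1$.

We now have $|\xi|+\int_0^t|u|\le C_b\varepsilon/\nu$. Therefore $|\theta-\theta_0|$ and $|e-\varepsilon w|$ are also at most $C_b\varepsilon/\nu$. For $\nu_0$ large, the solution stays in a compact subset of the region (9). The maximal interval is thus $[0,\infty)$, and the claims follow. ∎

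**Remark 2.** The equilibria of Theorem 1(ii) are also equilibria of the complete controller of [1] with zero force error. They contradict the global asymptotic stability asserted in [1, Theorem 1] under $N\ge S$. The gap is in the case $\eta=0$ of that proof, where a vector is shown to lie in the range of an injective matrix and is then taken to be zero. The Lyapunov inequality itself is unaffected. Theorem 2 shows that, in the motion phases, the failure occurs on an open set that includes $\hat\Theta(0)=\Theta$.

### 3.2. Load locking

We now identify the controller that the adaptation produces. The comparison argument used for (14) is borrowed from the analysis of online gradient descent [10, 11].

**Theorem 3 (Load locking).** *Let $K_I=0$, and fix any mission and initial estimate.*

*(i) Put $P(t):=\int_0^tee^\top$, $H_0:=H(\theta_0)$ and $a_0:=\|X(0)-X^\circ(\theta_0)\|^2/\mu$. As long as $|\theta-\theta_0|\le\rho$,*

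$$
\int_0^t|v|^2\le a_0+C\rho^2\operatorname{Tr}P, \tag{12}
$$

$$
\|H_0P+PH_0-\Sigma\|\le C\big(\rho\operatorname{Tr}P+\sqrt{a_0\operatorname{Tr}P}\big), \tag{13}
$$

*with $C$ independent of $\mu$, $\rho$, the mission and the initial conditions.*

*(ii) Let $\bar\theta$ be the motion from $\theta(0)$ under the non-adaptive law $u=\Pi J^\top e$, along which the deflections are constant. If $\bar\theta$ stays in $\mathcal O$ on $[0,T]$, then*

$$
\sup_{[0,T]}|\theta-\bar\theta|=O(\mu^{-1/2})\qquad\text{as }\mu\to\infty .
$$

*The steps of the mission need not be small.*

*Proof.* Here $u=\hat J^\top e$ and $v=B^\top e$. For any absolutely continuous matrix $Y(t)$, equations (3) and (4) give

$$
\frac{d}{dt}\frac12\|X-Y\|^2=-\mu|v|^2-\mu\,e^\top D(X^\circ-Y)Gv-\langle X-Y,\dot Y\rangle . \tag{14}
$$

(i) Take $Y=X^\circ(\theta_0)$. The right side of (14) is at most $-\frac\mu2|v|^2+C\mu\rho^2|e|^2$, and integration gives (12). Since $\dot x=He+Jv$,

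$$
\Sigma=\int_0^t(Hee^\top+ee^\top H)+\int_0^t\big(Jve^\top+ev^\top J^\top\big).
$$

Now (13) follows from $\|H-H_0\|\le C\rho$, Cauchy–Schwarz and (12).

(ii) Take $Y=X^\circ(\theta(t))$ and $\ell(t):=\|X(0)-Y(0)\|+\int_0^t\|\dot Y\|$. Equation (14) first gives $\|X-Y\|\le\ell$, and then

$$
\mu\int_0^t|v|^2\le\tfrac12\ell(0)^2+\int_0^t\ell\dot\ell=\tfrac12\ell(t)^2 . \tag{15}
$$

Choose a compact neighbourhood of $\bar\theta([0,T])$ in $\mathcal O$, and consider times $t\le T$ before $\theta$ leaves it. The error is then bounded and there are finitely many moves, so $E\le C$. By (7), $\int_0^t|u|^2\le C$ uniformly in $\mu\ge1$.

Since $\|\dot Y\|\le C|u|$, both $\ell$ and $X$ are bounded uniformly in $\mu$. Thus (15) gives $\int_0^t|v|\le C\mu^{-1/2}$. The equation $\dot\theta=\mathcal T\Pi J^\top e+\mathcal Tv$ differs from that of $\bar\theta$ only in its last term. Grönwall's inequality gives $|\theta-\bar\theta|\le C\mu^{-1/2}$, which also rules out an exit when $\mu$ is large. ∎

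**Remark 3.** In the frozen model, (12) bounds the integral of $|v|^2$ over the whole life of the controller, for every mission. If $H>0$ and $E\to\infty$, then (13) forces $\operatorname{Tr}P\to\infty$. Multiplying the matrix in (13) by $H^{-1}$ and taking the trace gives

$$
\int_0^t|e|^2\sim\tfrac12\operatorname{Tr}\big(H^{-1}\Sigma(t)\big),
$$

for every $\mu$ and every initial estimate. With adaptation switched off at the exact estimate, the same formula holds with $JJ^\top\ge H$ in place of $H$. Thus, even when (5) holds, the long-run cost is that of an arm whose load-changing motions are locked.

### 3.3. Composite adaptation

Following [8, 9], add the velocity prediction error to the update law, with a constant weight $\kappa\ge0$:

$$
\dot X=-\mu D^\top\big(e+\kappa(\hat Ju-\dot x)\big)(Gu)^\top . \tag{16}
$$

Call the gain *normalised* if $G^\top G=I-\Pi$. In the frozen model this can always be arranged through $\Gamma$. The case $D=I$, $G=I$ is the entrywise law of [9] at a fixed posture, with a scalar gain and a constant weight. The state-dependent weight also proposed there is not covered.

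Let $B_*:=J(I-\Pi)$ be the true value of $B$. When $R=N$, we have $B=\hat J$ and $B_*=J$.

**Theorem 4 (Threshold).** *Consider the frozen model with $K_I=0$, $R\ge S$, a normalised gain and the law (16). Let $\sigma$ be the smallest of the $S$ singular values of $B_*$.*

*(i) If $\kappa\sigma^2>4$, there is a nonempty open set of initial estimates from which $|e|$ decays at a fixed exponential rate during every move of every mission.*

*(ii) If $\kappa\sigma^2<4$, take any periodic mission whose steps span $\mathbb R^S$. From every initial condition, either $e$ is unbounded or $\det BB^\top\to0$.*

*Proof.* During each move $\frac12|e|^2+\frac1{2\mu}\|X\|^2$ is non-increasing, so solutions are global. With $F(B):=I+\kappa(B-B_*)B^\top$, the law (16) reads

$$
\dot B=-\mu DD^\top F(B)\,ee^\top B . \tag{17}
$$

This has the form $\dot B=A(t)B$, so the rank of $B$ is constant. If it is less than $S$, (ii) is immediate. For rank $S$, define

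$$
\Psi(B):=\tfrac12\log\det BB^\top+\tfrac\kappa2\|B-B_*\|^2 .
$$

Its gradient $\nabla\Psi=(BB^\top)^{-1}B+\kappa(B-B_*)$ satisfies $\nabla\Psi\,B^\top=F$. Hence, for every mission,

$$
\dot\Psi=-\mu\,|D^\top Fe|^2 . \tag{18}
$$

[Case $\kappa\sigma^2>4$]. Take a thin singular value decomposition $B_*=\mathsf U\operatorname{diag}(\sigma_i)\mathsf V^\top$, and put

$$
\beta_i:=\tfrac12\Big(\sigma_i+\sqrt{\sigma_i^2-4/\kappa}\Big),\qquad\Lambda:=\operatorname{diag}(\beta_i),\qquad B^\sharp:=\mathsf U\Lambda\mathsf V^\top .
$$

As $B^\sharp\Pi=0$, this matrix comes from some estimate by (4). Since $\beta_i^{-1}+\kappa(\beta_i-\sigma_i)=0$, it is a critical point of $\Psi$.

Write a perturbation as $\Delta=\mathsf U(\Delta_1\mathsf V^\top+\Delta_2)$, with $\Delta_2\mathsf V=0$. The second derivative of $\Psi$ at $B^\sharp$ along $\Delta$ is

$$
\kappa\|\Delta\|^2+\|\Lambda^{-1}\Delta_2\|^2-\operatorname{Tr}\big[(\Lambda^{-1}\Delta_1)^2\big]\ge\big(\kappa-\max_i\beta_i^{-2}\big)\|\Delta\|^2 .
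$$

The last coefficient is positive because $\beta_i>\sigma_i/2>\kappa^{-1/2}$. Thus $B^\sharp$ is a strict local minimum. By (18), it has arbitrarily small neighbourhoods that are invariant under every mission.

During a move, $\dot e=-(H+B_*B^\top)e$. The matrix in parentheses has a uniformly positive definite symmetric part near $B^\sharp$, which proves (i).

[Case $\kappa\sigma^2<4$]. Suppose that $e$ is bounded and that $\det BB^\top\ge c$ at times $\tau_n\to\infty$. As $\Psi$ is non-increasing, it is bounded below and $B(\tau_n)$ is bounded. By (18), $Fe$ is square integrable. Pass to a subsequence with $B(\tau_n)\to B_\infty$.

Let $T$ be the period. By (17), $\|\dot B\|\le C|Fe|\,\|B\|$. Grönwall's inequality then shows that $B\to B_\infty$ uniformly on the windows $[\tau_n,\tau_n+3T]$. On these windows $\int|F(B_\infty)e|^2\to0$, and $e$ is uniformly Lipschitz within each move. Hence $F(B_\infty)e\to0$ uniformly on the moves contained in the windows.

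Each step $d$ of the mission is the jump of $e$ between two such moves, so $F(B_\infty)d=0$. The steps span $\mathbb R^S$, and therefore $F(B_\infty)=0$. Choose a unit vector $\omega$ with $|B_*^\top\omega|=\sigma$, and put $s:=|B_\infty^\top\omega|$. Then

$$
0=\omega^\top F(B_\infty)\omega\ge1+\kappa s^2-\kappa\sigma s\ge1-\kappa\sigma^2/4>0,
$$

a contradiction. ∎

**Remark 4.** The threshold does not depend on $\mu$, so slower adaptation cannot make up for a weight that is too small. Above the threshold, the stable value $B^\sharp$ is still biased. Its singular values lie strictly between one half of the true ones and the true ones.

## 4. Benchmark results

The arm of [1] is planar, with $S=3$. It alternates $N=4$ actuated joints with $M=3$ elastic ones. We treat every such chain with $N=M+1$ and $M\ge3$. We take it to move in a vertical plane, with the centre of mass of each link in the interior of the segment joining its ends.

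### 4.1. Free-motion scenario

Here $J_{fg}$ is taken to consist of its gravity block. Further rows can only shrink its kernel, so they cannot restore (5).

**Proposition 1.** *Suppose that the elastic joints are not collinear and that no link immediately following an elastic joint is horizontal. Then Assumption 1 holds nearby with $R=M$, and $\operatorname{rank}H=1$. Thus Theorem 1(ii), Corollary 1 and Theorem 2 apply. If two actuated, non-parallel links are added at the base, then (5) holds with $N=S+R$.*

*Proof.* Rotations about non-collinear points span the planar twists, so $\operatorname{rank}J_\delta=3$.

Number the joints $1,\dots,2M+1$, the even ones being elastic. Let $\psi_j$ be the angle of link $j$ from the horizontal. The gravity potential is $\sum_jg_j\sin\psi_j$, with constants $g_j>0$. Up to sign, $J_{fg}$ is its mixed second derivative in $\delta$ and $\gamma$. Its $(i,l)$ entry is therefore $s_{\max(2i,\,2l-1)}$, where

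$$
s_m:=-\sum_{j\ge m}g_j\sin\psi_j .
$$

Place the orientation row $(1,\dots,1)$ of $J_\gamma$ above this block, and subtract $s_{2i}$ times that row from the $i$-th row of the block. The result is upper triangular, with determinant

$$
\prod_{i=1}^M(s_{2i+1}-s_{2i})=\prod_{i=1}^Mg_{2i}\sin\psi_{2i}\ne0 .
$$

Hence $R=M$, and $\ker J_{fg}$ is a line along which the EE orientation changes. This gives $\operatorname{rank}H=1$.

With two more base links, the first three actuators can rotate these links independently while all the other $\psi_j$ stay fixed. Such motions preserve the gravity loads on the springs. They produce every EE translation, because the new links are not parallel. Together with the previous line they give (5), with $N=M+3$. ∎

Lengthening the alternating pattern therefore does not help. The bound $N\ge S+R$ is nevertheless attained, and for $M=3$ it asks for six actuators.

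### 4.2. Contact force scenario

Let $J_{p,\gamma}$ and $J_{p,\delta}$ be the position rows of $J_\gamma$ and $J_\delta$. At zero indentation, the two contact blocks of $J_{fg}$ in [1] add up to $J_{p,\delta}^\top J_{p,\gamma}$. Since $J_{p,\delta}$ has full row rank, $\ker J_{fg}\subseteq\ker J_{p,\gamma}$. With these blocks present, (5) fails at first contact for every number of actuators.

The contact estimates also drift, and their drift is explicit. Let $\mathcal N$ be the normal or tangential projector of a fixed contact plane, and let $k>0$ be the corresponding stiffness. For a constant force reference, the force error $\eta$ and the estimate $\hat k$ of [1] obey

$$
\mathcal N\dot\eta=-k\,\mathcal NJ_{p,\gamma}\dot\gamma,\qquad
\dot{\hat k}=\operatorname{Proj}\big(-\Gamma_k\,\eta^\top\mathcal NJ_{p,\gamma}\dot\gamma\big), \tag{19}
$$

where the projection keeps $\hat k\ge k_m$.

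**Proposition 2.** *Under (19), and for any joint motion, $\hat k-\frac{\Gamma_k}{2k}|\mathcal N\eta|^2$ is constant while the projection is inactive.*

*Proof.* By (19), $\dot{\hat k}=(\Gamma_k/k)\,\eta^\top\mathcal N\dot\eta$, and $\mathcal N$ is a constant orthogonal projector. ∎

While the projection is inactive, each completed force step $\Delta f$ thus lowers the estimate by $\Gamma_k|\mathcal N\Delta f|^2/(2k)$, whether it started above or below the true stiffness. The motion phases leave it unchanged, since $\eta=0$ there. If $\mathcal N\Delta f\neq0$, at most $2k(\hat k(0)-k_m)/(\Gamma_k|\mathcal N\Delta f|^2)$ such steps can be completed before the projection acts.

## 5. Conclusions

In the pseudo-static model and under Assumption 1, the effect of repeating a mission is governed by the motions that leave the spring loads unchanged. If they cover the task space uniformly, the estimated Jacobian cannot lose rank and the mean cost of a successful move is quadratic in the step. If they do not, progress in the missing directions degrades the estimate, even when it was initially exact. For frozen Jacobians, no integral action and a normalised gain, a prediction-error term can stop this above the threshold $\kappa\sigma^2=4$, and not below it.

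The results do not cover arms with $\operatorname{rank}J_\delta<S$ or the full inertial dynamics. Extending Theorems 3 and 4 to the integral action, and Theorem 4 to varying Jacobians, remains open.
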